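\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SV}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{The Local Gramian Spectrum Determines the Complexity of Planning with Analytic Dynamical Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The controllability Gramian of a linearized system is cheap to compute, and it is used to build discrete representations of nonlinear dynamics for planning.
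Existing guarantees for such representations contain a linearization error, which leaves open whether these local spectra measure the global problem at all.
We prove that they do for every analytic system $\dot x=f(x,u)$ with box-constrained inputs.
Let $\SV(\eps)$ be the supremum of $\det(I+W/\eps^2)^{1/2}$ over the Gramians $W$ of admissible trajectories.
The number of $\eps$-balls needed to cover the nonlinear reachable set lies between $\frac12\SV(\eps^{1-o(1)})$ and $\SV(\eps^{1+o(1)})$, uniformly in the state dimension.
Consequently, for each individual system, $\SV$ gives the number of terminal-reward evaluations that is necessary and sufficient for globally $\eps$-optimal planning, and it bounds the size of a search tree with no steady-state error.
No controllability, flatness, or input-affine structure is assumed.
The main tool is a volume inequality for polynomial maps whose constants do not depend on the number of variables.
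\end{abstract}

\section*{Introduction}

A planner that seeks a global optimum must consider, in some form, every distinct outcome its robot can produce.
Worst-case theory puts the cost at an exponential function of the state dimension $n$~\cite{chow,liu}.
Yet $n$ is a poor description of a particular robot.
Refining the finite element model of a tether adds states, for example, but the new states may hardly respond to the thrusters.
A useful measure of difficulty should count the motions that the inputs can produce at the required accuracy.

Rivi\`ere, Lathrop, and Chung proposed that the spectrum of the locally linearized controllability Gramian identifies those motions~\cite{sets}.
Their Spectral Expansion Tree Search (SETS) branches along the eigenvectors of the Gramian and plans in real time on aerial, ground, and space robots.
Their analysis compares the nonlinear reachable set with the ellipsoid of one linearization.
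The resulting error bound contains the curvature of the dynamics and the longest axis of the ellipsoid, and it does not decrease with the computational budget.
It therefore does not settle the premise of the method: \emph{do local spectra determine the size of the global planning problem?}

There is reason for doubt.
A Gramian describes the reachable set only to first order, and its dominant directions rotate as the control changes.
The space of controls is infinite dimensional.
A set that looks thin along every trajectory could still have an enormous number of folds and branches.

In this work, we prove that this does not happen for analytic dynamics.
The nonlinear reachable set has the same metric entropy as the largest of its linearized ellipsoids, up to an arbitrarily small change in the exponent of the resolution.
The statement is two-sided, holds for each system separately, and has no dependence on $n$.
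It yields matching upper and lower bounds on the number of reward evaluations needed for planning.

The proof does not try to make the linearization error small.
It allows the controls to take complex values.
After a polynomial approximation, the controls that reach a given state form a complex variety, and complex varieties have large area.
A random plane of low dimension therefore meets a definite fraction of them.
This reduces the infinite-dimensional problem to a computation on that plane, where the Gramian controls volume.

\section*{Results}

We summarize the findings here.
Formal statements are in the Methods, and complete proofs are in the Supplementary Materials.

\subsection*{Local Gramians count the reachable states}

Let $W(u)$ be the Gramian along the trajectory of a control $u$, with eigenvalues $\lambda_1(u)\ge\lambda_2(u)\ge\cdots$.
We define the \emph{spectral volume} of the system at resolution $\eps$ by
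\begin{equation}\label{eq:sv}
\SV(\eps)=\sup_{u}\ \det\!\Big(I+\frac{W(u)}{\eps^2}\Big)^{1/2}=\sup_u\ \prod_j\Big(1+\frac{\lambda_j(u)}{\eps^2}\Big)^{1/2}.
\end{equation}
The product is the volume of the ellipsoid with semiaxes $(\lambda_j+\eps^2)^{1/2}$, measured in $\eps$-balls.
Let $N(\eps)$ be the number of $\eps$-balls needed to cover the true reachable set.
Theorem~\ref{thm:entropy} states that, for any $\eta\in(0,\frac12]$ and all small $\eps$,
\[
\tfrac12\,\SV(\eps^{1-\eta})\ \le\ N(\eps)\ \le\ \SV(\eps^{1+\eta}).
\]
The threshold for $\eps$ does not depend on $n$.
The result therefore covers the regime where $n$ is far larger than $1/\eps$ and the number of relevant modes grows as the resolution is refined.

\subsection*{The same count is the cost of planning}

Theorem~\ref{thm:planning} converts this geometry into complexity.
On any given system, a planner that is $\eps$-optimal for all Lipschitz terminal rewards needs at least $\frac13\SV(\eps^{1-\eta})-1$ reward evaluations, even if it knows the dynamics exactly.
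Conversely, $\SV(\eps^{1+\eta})$ evaluations suffice.
Unknown dynamics and stage rewards cost an additional factor that is polynomial in $1/\eps$ and independent of $n$.
If all computation is counted, a pruned search tree with $\mathrm{poly}(1/\eps)\,\SV(\eps^{3+\eta})$ nodes suffices.

\subsection*{Spectral decay removes the exponential dependence on dimension}

If every Gramian has rank at most $r$, then $\SV(\eps)\le(C/\eps)^r$, and planning takes time polynomial in $n$ and $1/\eps$.
The range of the Gramian is free to vary from one trajectory to another.
If the Gramians have full rank but $\lambda_j(u)\le Ce^{-cj^{a}}$ for some $a>0$, then summing in~\eqref{eq:sv} gives $\log\SV(\eps)=O(\log^{1+1/a}(1/\eps))$.
Planning then takes time polynomial in $n$ and quasi-polynomial in $1/\eps$.

In the other direction, one rollout can certify hardness.
If a single Gramian has $r$ eigenvalues above $\eps$, then every planner needs at least $\frac13\eps^{-(1/2-\eta)r}-1$ evaluations.

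\subsection*{One unforced linearization is not enough}

The supremum in~\eqref{eq:sv} cannot be replaced by the value at $u\equiv0$, the default nominal input of SETS.
Consider $\dot x_1=u_1$ and $\dot x_{j+2}=x_1^{j}u_2/j!$ for $0\le j\le n-2$, started at the origin.
These systems satisfy our assumption with constants independent of $n$.
The unforced Gramian has rank two, whereas the Gramian along $u\equiv(1,0)$ has rank $n$.

\section*{Discussion}

We compare the results with three bodies of work and then describe their scope.

\subsection*{Tree search and sampling-based motion planning}

The idea that the local Gramian spectrum provides a low-complexity representation for nonlinear planning is taken from~\cite{sets}.
For linear systems with drift, Schmerling, Janson, and Pavone used the small-time Gramian determinant to analyze sampling-based planners~\cite{schmerling}.
Pruning a node in favor of a better nearby node is standard~\cite{sst,glc}.
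Deshpande and How recently used such pruning to prove finite-sample near-optimality for differentially flat systems~\cite{dft}.
Their tree size is polynomial in the horizon, and its exponent in the resolution is the dimension of the flat state.
We claim no novelty for pruning.
Our contribution is a bound on the number of surviving nodes in which the spectrum replaces the dimension, together with a lower bound for the same system.

\subsection*{Model reduction and empowerment}

Gramians computed from trajectories are widely used to reduce nonlinear models~\cite{lall,kawano}.
Kolmogorov widths of reachable sets have also been estimated~\cite{zuyev}; these measure approximation by one fixed linear subspace.
In work on empowerment, the capacity of the channel from controls to final states is approximated through the spectrum of a linearization~\cite{tiomkin}.
Theorem~\ref{thm:entropy} gives a global meaning to such local quantities, provided one takes the supremum over nominal controls.

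\subsection*{Quantitative Sard theorems}

The closest mathematical result is Yomdin's bound on the entropy of an image in terms of singular values of the derivative~\cite{yomdin}.
Its constants depend on the number $d$ of variables.
Lerario, Rizzi, and Tiberio made the dependence explicit, obtaining a factor exponential in $d$, and applied it to endpoint maps of Carnot groups on classes of piecewise analytic controls~\cite[Theorems G and J]{lrt}.
For measurable controls, $d$ is the number of time steps, and such a factor is comparable to the size of an unpruned tree.
For homogeneous polynomials of exactly low Jacobian rank, a bound on the linear span of the image that is independent of $d$ appears in~\cite{carando}.

Theorem~\ref{thm:volume} below is quantitative and independent of $d$.
It uses the derivative everywhere, whereas Sard-type theorems use it only at near-critical points, so it does not imply those theorems.
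Its proof borrows from Gromov the use of area lower bounds for complex varieties to count separated points~\cite{gromov}.
Klartag proved related Gaussian lower bounds for complex-analytic sets~\cite{klartag}.

\subsection*{Significance}

The results confirm the premise of~\cite{sets} for analytic systems: the local spectra determine how large a discrete representation must be, and no other choice of motion primitives can be substantially smaller for all Lipschitz rewards.

The scope has limits.
We assume analytic dynamics in continuous time, whereas~\cite{sets} assumes two derivatives in discrete time.
Polynomial and trigonometric models are covered, but contact and ReLU models are not, and we do not know whether Theorem~\ref{thm:entropy} holds under finite smoothness.
Obstacles enter only through Lipschitz penalties.
The threshold on $\eps$ deteriorates quickly with the horizon, so the bounds are not practical estimates.
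Finally, our running-time bound uses resolution $\eps^{3+\eta}$, and we leave open whether $\eps^{1+\eta}$ is attainable.

\section*{Methods}

This section gives the problem, the planners, and the formal statements.

\subsection*{Problem formulation}

We scale time so that the horizon is one and consider
\[
\dot x=f(x,u),\qquad x(0)=x_0\in\R^n,\qquad u(t)\in U=[-1,1]^m .
\]
Let $\UU$ be the set of measurable controls $[0,1]\to U$, and let $x_u$ be the trajectory of $u\in\UU$.
Write $F(u)=x_u(1)$ for the endpoint map, $\Reach_t=\{x_u(t):u\in\UU\}$ for the reachable set, and $X=\bigcup_{t\le1}\Reach_t$.
Norms on $\R^n$ and $\C^n$ are Euclidean.
The covering number $N(\eps)$ is the least number of closed $\eps$-balls that cover $\Reach_1$.

Let $\Phi_u(t)$ be the transition matrix from time $t$ to the final time for the linearization along $x_u$, and let $B_u(t)=\partial_uf(x_u(t),u(t))$.
The Gramian is
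\[
W(u)=\int_0^1\Phi_u(t)B_u(t)B_u(t)^\top\Phi_u(t)^\top\,dt ,
\]
and $\SV$ is given by~\eqref{eq:sv} with the supremum over $\UU$.
The planning problem is to maximize
\[
J(u)=\int_0^1R(t,x_u(t))\,dt+D(x_u(1)).
\]
A control is $\eps$-optimal if $J(u)\ge\sup J-\eps$.

\subsection*{Tree search}

Fix $h>0$ such that $K=h^{-2}$ is an integer, and put $\Delta t=h^2$.
Let $U_h\subset U$ be a grid of at most $(3/h)^m$ points that approximates every input to within $h$ in each coordinate.
Algorithm~\ref{alg} uses an exact one-step simulator and deletes dominated nodes.

\begin{algorithm}[h]
\caption{Pruned tree search}\label{alg}
frontier $\leftarrow$ one node with state $x_0$ and score $0$\;
\For{$k=0,\dots,K-1$}{
simulate each input of $U_h$ for time $\Delta t$ from each frontier state $x$\;
give each child the score of its parent plus $\Delta t\,R(k\Delta t,x)$\;
scan the children by decreasing score, keeping one if it is more than $h^3$ from all those already kept\;
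frontier $\leftarrow$ the kept children\;
}
\Return the inputs leading to the frontier node with the largest score plus terminal reward\;
}
\end{algorithm}

A second planner, \emph{shared search}, saves model evaluations at the expense of computation.
It grows the full tree by Euler steps and deletes nothing.
At depth $k$ it selects a maximal set of representative nodes that are pairwise more than $r_k$ apart, where $r_k$ is of order $h$.
It evaluates $f$, $R$, and $D$ only at representatives, and every node uses the values of a representative within distance $r_k$.
Neither planner needs to know $\SV$.

\subsection*{Theoretical Results}

Let $X_r\subset\C^n$ be the open $r$-neighborhood of $X$.
Let $U_r\subset\C^m$ be the set of points whose coordinates are all at distance less than $r$ from $[-1,1]$.

\begin{assumption}\label{as}
Every $u\in\UU$ has a trajectory on $[0,1]$.
For some $\rho\in(0,1]$ and $\beta\ge1$, the map $f$ is holomorphic on $X_\rho\times U_\rho$, real at real points, and satisfies $|f|\le\beta$ there.
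The rewards $R:[0,1]\times\R^n\to\R$ and $D:\R^n\to\R$ are $1$-Lipschitz.
\end{assumption}

The main result identifies the entropy of the reachable set.

\begin{theorem}\label{thm:entropy}
For every $\eta\in(0,\frac12]$ there is $\eps_0>0$, depending only on $\eta,m,\beta,\rho$, such that every system satisfying Assumption~\ref{as}, in any dimension $n$, obeys
\[
\tfrac12\,\SV(\eps^{1-\eta})\le N(\eps)\le\SV(\eps^{1+\eta})\qquad\text{for all }0<\eps\le\eps_0 .
\]
\end{theorem}

The second result is its consequence for planning.

\begin{theorem}\label{thm:planning}
Let $\eta\in(0,\frac12]$.
There are $C$ and $\eps_0$, depending only on $\eta,m,\beta,\rho$, such that the following hold for every system satisfying Assumption~\ref{as} and every $\eps\le\eps_0$, with $h$ a suitable constant multiple of $\eps$ up to rounding.
\begin{enumerate}
\item[(a)] Suppose $R=0$ and a randomized planner, which may know $f$, returns an $\eps$-optimal control with probability at least $2/3$ for every $1$-Lipschitz $D$, using at most $Q$ evaluations of $D$.
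Then $Q\ge\frac13\SV(\eps^{1-\eta})-1$.
\item[(b)] Shared search returns an $\eps$-optimal control using at most $\SV(\eps^{1+\eta})$ evaluations of $D$ and at most $C\eps^{-m-2}\SV(\eps^{1+\eta})$ evaluations of $f$ and $R$.
\item[(c)] Algorithm~\ref{alg} returns an $\eps$-optimal control and generates at most $C\eps^{-m-2}\SV(\eps^{3+\eta})$ nodes.
Its number of arithmetic operations and oracle calls is polynomial in this quantity and $n$.
\end{enumerate}
\end{theorem}

The upper bound in Theorem~\ref{thm:entropy} rests on the next inequality, which involves no dynamics.
A standard complex Gaussian in $\C^d$ has density $\pi^{-d}e^{-|x|^2}$.

\begin{theorem}\label{thm:volume}
Let $d>q\ge1$, let $G:\C^d\to\C^q$ be a polynomial map of degree at most $k$, where $k\ge1$, and let $\xi$ be a standard complex Gaussian in $\C^d$.
Write $G'$ for the Jacobian matrix.
For every $R_0\ge0$,
\[
\vol_q\Big(\R^q\cap G\big(\{|x|\le R_0\}\big)\Big)\le e^{R_0^2}\,(12k)^{2q}\,\Big(\E\det\big(G'G'^*\big)(\sqrt5\,\xi)\Big)^{1/2}.
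\]
\end{theorem}

To apply it, we first extend the Gramian bounds from admissible controls to nearby complex ones.
We then sort the controls into boundedly many classes according to their averages over $b$ time cells.
On each class, the endpoint map is close to a polynomial of degree $k\approx\log(1/\eps)/\log b$.
A random projection to dimension $q\approx\log N(\eps)/\log(1/\eps)$ keeps the reachable states apart.
Every loss in the argument has the form $C^{qk}$ with $C$ independent of $b$.
For large $b$, this is an arbitrarily small power of $N(\eps)$.

\section*{Supplementary Materials}

\subsection*{Supplemental Theoretical Analysis}

We first prove Theorem~\ref{thm:volume}.
Lemmas~\ref{lem:perturb} and~\ref{lem:transfer} then connect complex controls to real Gramians.
Lemmas~\ref{lem:lower} and~\ref{lem:upper} give the two sides of Theorem~\ref{thm:entropy}, and Theorem~\ref{thm:planning} follows.
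Two polynomial estimates, Lemmas~\ref{lem:cube} and~\ref{lem:gauss}, are deferred to the Utilities.

Positive constants $c,C$ depend only on $m,\beta,\rho$ and may change from line to line.
Constants $C_\theta$ may also depend on a parameter $\theta$.
No constant and no smallness threshold depends on $n$.
The volume $\tau_q$ of the unit ball in $\R^q$ satisfies $q^{-q/2}\le\tau_q\le(2\pi e/q)^{q/2}$.
Exterior powers carry their Euclidean norms.

We use four known facts, besides the area formula and B\'ezout's bound on nondegenerate solutions.
\begin{itemize}
\item \emph{Area bound}~\cite{bh}. A $p$-dimensional minimal submanifold of a ball of radius $r$, with boundary on the sphere and containing a point at distance $a$ from the center, has area at least $\tau_p(r^2-a^2)^{p/2}$. Complex submanifolds of $\C^d$ are minimal.
\item \emph{Chattering}~\cite{warga}. A relaxed control, meaning a measurable family of probability measures on $U$, is a weak limit of ordinary controls, and the trajectories converge uniformly.
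\item \emph{Two-constants theorem}~\cite{ransford}. Let $H$ be a vector-valued holomorphic function near the half-disc $\{|z|\le r,\ \im z\ge0\}$, with $|H|\le1$ on it. For $0<s<r$, we have $|H(\mathrm{i}s)|\le\max_{[-r,r]}|H|^{1-\phi}$, where $\phi=\frac4\pi\arctan\frac sr$ is the harmonic measure of the arc.
\item \emph{Gaussian projection}~\cite{dg}. If $\Gamma$ is a $q\times n$ matrix with independent real $\mathcal N(0,1/q)$ entries, $0\ne y\in\R^n$, and $0<t<1$, then $\mathbb P(|\Gamma y|\le t|y|)\le(\sqrt e\,t)^q$.
\end{itemize}

\subsection*{Supplemental Volume Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Let $A\in\C^{d\times q}$ have independent standard complex Gaussian entries, independent of $\xi$, and columns $A_1,\dots,A_q$.
Put $P(z)=G(\xi+Az)$, and let $\mathbb B$ be the open unit ball of $\C^q$.
Let $\mathsf n(y)$ be the number of $z\in\mathbb B$ with $P(z)=y$ and $\det P'(z)\ne0$.
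We bound $\E\int_{\R^q}\mathsf n(y)\,dy$ from both sides.

\emph{Step 1: the random plane meets each fiber.}
The critical values of $G$ lie in a proper algebraic subset of $\C^q$, so almost every $y\in\R^q$ is a regular value.
Fix such a $y$ in $G(\{|x|\le R_0\})$.
The fiber $\Sigma=G^{-1}(y)$ is a closed complex submanifold of dimension $p=d-q$.
By the area bound, $\Sigma\cap\{|x|^2\le t\}$ has area at least $\pi^p(t-R_0^2)_+^p/p!$.
Integrating against $e^{-t/s}dt/s$ gives
\begin{equation}\label{eq:fiber}
\int_\Sigma e^{-|x|^2/s}\ge(\pi s)^{d-q}e^{-R_0^2}\qquad(s\ge1).
\end{equation}

Let $\Pi_x$ be the orthogonal projection onto the normal space of $\Sigma$ at $x$, identified with $\C^q$.
The map $(x,z)\mapsto x-Az$ from $\Sigma\times\mathbb B$ to $\C^d$ has real Jacobian $|\det\Pi_xA|^2$, which vanishes exactly when $\det G'(x)A$ does.
The area formula therefore gives
\[
\E\,\mathsf n(y)=\int_{\mathbb B}\int_\Sigma\E_A\Big[\pi^{-d}e^{-|x-Az|^2}|\det\Pi_xA|^2\Big]\,dx\,dz .
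\]
For fixed $z$, unitary invariance lets us replace $Az$ by $|z|A_1$.
Put $s=1+|z|^2\le2$.
The weight $\pi^{-d}e^{-|x-|z|A_1|^2}$ has mean $(\pi s)^{-d}e^{-|x|^2/s}$.
Reweighting by it turns $A_1$ into a shifted Gaussian of covariance $I/s$.
The determinant is linear in $A_1$, so its second moment under the reweighted law is at least $q!/s$.
By~\eqref{eq:fiber} and $\vol\mathbb B=\pi^q/q!$,
\begin{equation}\label{eq:hit}
\E\,\mathsf n(y)\ge2^{-q-1}e^{-R_0^2}.
\end{equation}

\emph{Step 2: counting real values on the plane.}
Fix $\xi$ and $A$.
The set $\mathcal M=\{z\in\mathbb B:\im P(z)=0,\ \det P'(z)\neq0\}$ is a real $q$-dimensional manifold.
If $v_1,\dots,v_q$ is a real orthonormal basis of its tangent space, the Jacobian of $P:\mathcal M\to\R^q$ is $|\det P'|\,|\det_\C(v_1,\dots,v_q)|$.
This is at most $|\det P'|$ by Hadamard's inequality.

Project $\mathcal M$ onto the $\binom{2q}{q}\le4^q$ coordinate $q$-planes of $\R^{2q}$.
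The Jacobians of these projections sum to at least one.
By B\'ezout's bound applied to $\im P=0$, each fiber of each projection has at most $k^q$ points where the Jacobian is nonzero.
Hence $\mathcal M$ has area at most $(4k)^q\tau_q$, and
\begin{equation}\label{eq:count}
\int_{\R^q}\mathsf n(y)\,dy\le(4k)^q\,\tau_q\,\sup_{\mathbb B}|\det P'| .
\end{equation}

\emph{Step 3: the determinant on the plane.}
By the sub-mean-value inequality, $\sup_{\mathbb B}|\det P'|^2$ is at most $4^q$ times the average of $|\det P'|^2$ over $2\mathbb B$.
Fix $|z|\le2$, and again replace $Az$ by $|z|A_1$.
Then $x=\xi+|z|A_1$ has covariance $sI$ with $s=1+|z|^2\le5$.
Moreover, $A_1=(|z|/s)x+\tilde A_1$, where $\tilde A_1$ is centered, independent of $x$, and of covariance $I/s$.

Let $\omega=\mathrm dG_1\wedge\dots\wedge\mathrm dG_q$, so that $|\omega|^2=\det G'G'^*$ and $\det P'(z)=\omega_x(A_1,\dots,A_q)$.
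With $\iota_x$ denoting contraction with $x$,
\[
\E|\det P'(z)|^2=\frac{|z|^2}{s^2}(q-1)!\ \E|\iota_x\omega_x|^2+\frac{q!}{s}\,\E|\omega_x|^2 .
\]
On holomorphic polynomials with the Gaussian inner product of covariance $sI$, multiplication by $x_i$ is adjoint to $s\,\partial_i$.
Thus $\iota_x$ is adjoint to $s\,\mathrm d$.
Since $\omega$ is closed, Cartan's formula shows that $\mathrm d\iota_x$ multiplies the part of $\omega$ with coefficients of degree $l$ by $l+q\le qk$.
These parts are orthogonal, so $\E|\iota_x\omega_x|^2\le s\,qk\,\E|\omega_x|^2$.
Orthogonality also shows that $\E|\omega_x|^2$ increases with $s$.
Therefore
\[
\E\sup_{\mathbb B}|\det P'|\le2^q\sqrt{q!\,k}\ \big(\E|\omega_{\sqrt5\xi}|^2\big)^{1/2}.
\]
Combining this with~\eqref{eq:hit} and~\eqref{eq:count} proves the theorem, because
$2^{q+1}(4k)^q\tau_q2^q\sqrt{q!\,k}\le2\sqrt k\,(68k)^q\le(12k)^{2q}$.
\end{proof}

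\subsection*{Supplemental Complex Controls}

Write $f_\zeta=f(\cdot,\zeta)$, and give holomorphic vector fields on $X_\rho$ the supremum norm $\|\cdot\|$.
By Cauchy's estimate, the derivative of a field $g$ has operator norm at most $2\|g\|/\rho$ on $X_{\rho/2}$.
Likewise, $\zeta\mapsto f_\zeta$ is $C$-Lipschitz on $U_{\rho/2}$.
A \emph{nominal motion} is an admissible trajectory, possibly with pauses of zero velocity inserted, of total duration at most two.
The first lemma shows that a perturbation may be large if it averages out quickly.

\begin{lemma}\label{lem:perturb}
Add an integrable time-dependent holomorphic field $g_t$ to the dynamics of a nominal motion, and set
\[
\bar g_t=\int_0^tg_s\,ds,\qquad\Theta(g)=\sup_t\|\bar g_t\|+\int\|\bar g_t\|\,\|g_t\|\,dt .
\]
If $\Theta(g)\le c$, the perturbed trajectory exists and stays within $C\Theta(g)\le\rho/4$ of the nominal one.
This applies in particular if $\int\|g_t\|\,dt\le c/2$, and then the transition matrices along the perturbed trajectory have norm at most $C$.
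\end{lemma}

\begin{proof}
Let $x$ be the perturbed trajectory and $\Delta(t)$ its distance from the nominal one.
While $\Delta<\rho/2$, we have $|\dot x|\le\beta+\|g_t\|$ and
\[
\int_0^tg_s(x(s))\,ds=\bar g_t(x(t))-\int_0^t\bar g_s'(x(s))\,\dot x(s)\,ds .
\]
Hence $\Delta(t)\le C\int_0^t\Delta+C\Theta(g)$.
Gr\"onwall's inequality gives the bound, and continuation gives existence.
The last claim is Gr\"onwall's inequality for the linearized equation.
\end{proof}

When $g$ depends holomorphically on parameters, so do the trajectory and its transition matrices.

Let $e_j$ be the $j$th elementary symmetric function of the eigenvalues of a matrix, and put $E_j=\sup_ue_j(W(u))^{1/2}$, with $E_0=1$.
Since $\det(I+W/\delta^2)=\sum_je_j(W)\delta^{-2j}$,
\begin{equation}\label{eq:Ej}
E_j\le\delta^j\SV(\delta),\qquad\SV(\delta)^2\le\sum_{j\ge0}E_j^2\delta^{-2j}.
\end{equation}
Let $\mathbf c_u(t,i)$ be the $i$th column of $\Phi_u(t)B_u(t)$.
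The Cauchy--Binet formula reads
\begin{equation}\label{eq:CB}
e_j(W(u))=\frac1{j!}\sum_{i_1,\dots,i_j}\int_{[0,1]^j}\Big|\bigwedge_{l=1}^j\mathbf c_u(t_l,i_l)\Big|^2dt .
\end{equation}
The next lemma bounds a wedge of columns along a complex perturbation of any control by a wedge along a real admissible control.

\begin{lemma}\label{lem:transfer}
For each $\theta\in(0,\frac14]$ there is $w\in(0,\rho/4)$, depending only on $\theta,m,\beta,\rho$, with the following property.
Let $u\in\UU$, and let $\nu_t$ be complex measures on $\overline{U_w}$, each of total mass zero, whose total variations have integral at most $2w$.
Let $x$ and $\Phi$ be the trajectory and transition matrix of
\[
\dot x=f(x,u(t))+\int f(x,\zeta)\,\nu_t(d\zeta).
\]
For $j\ge1$ and any $(t_l,\zeta_l,i_l)\in[0,1]\times\overline{U_w}\times\{1,\dots,m\}$, put
$Y=\bigwedge_{l=1}^j\Phi(t_l)\,\partial_{u_{i_l}}f(x(t_l),\zeta_l)$.
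Then there are $\tilde u\in\UU$ and disjoint intervals $I_1,\dots,I_j$ of a common length $|I|\ge w/j$, on each of which $\tilde u$ is a constant in $[-1+w,1-w]^m$, such that
\begin{equation}\label{eq:transfer}
|Y|\le C^j|\tilde Y|^{1-\theta},\qquad\text{where }\ \tilde Y=\bigwedge_{l=1}^j\frac1{|I|}\int_{I_l}\mathbf c_{\tilde u}(t,i_l)\,dt .
\end{equation}
Consequently, for every $\delta>0$,
\begin{equation}\label{eq:minor}
|Y|\le\big(C_\theta\sqrt j\,\delta^{1-\theta}\big)^j\,\SV(\delta).
\end{equation}
\end{lemma}

\begin{proof}
Let $r\le\frac12$ be a small constant depending on $m,\beta,\rho$, and put $s=\theta r/2$ and $w=s^2/6$.
We construct a holomorphic family of systems that is admissible for real $z$ and equals the given system at $z=\mathrm is$.

Insert a pause $P_l$ of length $1/j$ at each time $t_l$, consecutively if some times coincide.
The time interval becomes $[0,2]$.
On $[0,2]\times\overline{U_w}$, let $\upsilon$ be the measure that is $dt$ times the unit mass at $u(t)$, and let $\nu=dt\,\nu_t(d\zeta)$.
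Both are set to zero on the pauses.
Let $\sigma_l$ be $dt$ on $P_l$ times the unit mass at $\zeta_l$, and put
\[
\sigma=\frac{|\nu|}{4w}+\alpha\sum_l\sigma_l,
\]
where $\alpha\in[\frac12,1]$ is chosen to make the total mass one.
For $z\in\C$ define
\[
\lambda=z^2+s^2,\qquad
\mu^z=(1-\lambda)\upsilon+\lambda\sigma+\re\nu+\frac zs\im\nu,\qquad
\psi_z(\zeta)=(1-\lambda)\re\zeta+\frac zs\im\zeta .
\]
Write $\mu^z=dt\,\mu^z_t(d\zeta)$, and let $x^z,\Phi^z$ belong to the system $\dot x=\int f(x,\psi_z(\zeta))\,\mu^z_t(d\zeta)$ on $[0,2]$.

For $|z|\le2r$ we have $|\psi_z(\zeta)-\zeta|\le Cr$, and $\mu^z-\upsilon$ has total variation at most $Cr$.
The field thus differs from that of the nominal motion by at most $Cr$ in integrated norm.
For small $r$, Lemma~\ref{lem:perturb} shows that
\[
H(z)=\bigwedge_{l=1}^j\ j\int_{P_l}\Phi^z(t)\,\partial_{u_{i_l}}f\big(x^z(t),\psi_z(\zeta_l)\big)\,dt
\]
is holomorphic and bounded by $C^j$.
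At $z=\mathrm is$ we have $\lambda=0$, $\mu^z=\upsilon+\nu$, and $\psi_z=\mathrm{id}$.
The state then rests during the pauses, so $H(\mathrm is)=Y$.
Since $\frac4\pi\arctan\frac sr\le\theta$, the two-constants theorem gives a real $z\in[-r,r]$ with $|Y|\le C^j|H(z)|^{1-\theta}$.

For this $z$ we have $s^2\le\lambda<1$ and
\[
w\big(1+|z|/s\big)=(s^2+s|z|)/6\le\lambda/4 .
\]
This inequality has two consequences.
First, the term $\lambda|\nu|/(4w)$ dominates the signed terms in $\mu^z$, so $\mu^z$ is a probability measure.
Second, each coordinate of $\psi_z(\zeta)$ is real and has modulus at most $1-3\lambda/4\le1-w$.
Using the accumulated mass of $\mu^z$ as the new time gives a relaxed control on $[0,1]$.
Each pause becomes an interval $I_l$ of length $\lambda\alpha/j\ge w/j$, on which the input is the constant $\psi_z(\zeta_l)$.
Apply chattering outside these intervals, to the state together with its fundamental matrix.
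This gives $\tilde u\in\UU$ with $|\tilde Y|\ge|H(z)|/2$ and proves~\eqref{eq:transfer}.

The $j!$ permuted copies of $I_1\times\dots\times I_j$ are disjoint.
Jensen's inequality and~\eqref{eq:CB} therefore give $|\tilde Y|^2\le|I|^{-j}e_j(W(\tilde u))\le(j/w)^jE_j^2$.
Now~\eqref{eq:minor} follows from~\eqref{eq:Ej} and $\SV\ge1$.
\end{proof}

\subsection*{Supplemental Entropy: Lower Bound}

\begin{lemma}\label{lem:lower}
For $\eta\in(0,\frac12]$ and small $\eps$, we have $N(\eps)\ge\frac12\SV(\eps^{1-\eta})$.
\end{lemma}

\begin{proof}
Put $\delta=\eps^{1-\eta}$ and $\theta=\eta/4$.
We show that $E_j\le N(\eps)(\delta/2)^j$ for every $j\ge1$.
Then~\eqref{eq:Ej} gives $\SV(\delta)^2\le\frac43N(\eps)^2$, as required.
We may assume $E_j>(\delta/2)^j$, and hence $E_j\ge\eps^j$ for small $\eps$.

By~\eqref{eq:CB}, some control has a wedge of $j$ columns with $|Y|^2\ge j!\,E_j^2/(2m^j)$, so $|Y|\ge(c\sqrt j)^jE_j$.
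Lemma~\ref{lem:transfer} with $\nu=0$ gives $\tilde u$ and intervals $I_l$ with
\[
|\tilde Y|\ge(C^{-j}|Y|)^{1/(1-\theta)}\ge\big(c\sqrt j\,\eps^{2\theta}\big)^jE_j .
\]
Let $\kappa\le w$ be a small constant.
For $z\in\C^j$, add $\kappa z_l$ to coordinate $i_l$ of $\tilde u$ on $I_l$.
Let $\varphi(z)$ be the orthogonal projection of the resulting endpoint onto the span of the $j$ vectors that form $\tilde Y$, identified with $\R^j$ and complexified.
Then
\[
|\det\varphi'(0)|=(\kappa|I|)^j|\tilde Y|\ge(\kappa w/j)^j|\tilde Y| ,
\]
and the control is admissible for $z\in[-1,1]^j$.

By Lemma~\ref{lem:perturb}, $\varphi-\varphi(0)$ is holomorphic and bounded by one on the polydisc of radius $c/\kappa$.
Its Taylor polynomial of degree $k=\lceil\log(1/\eps)/\log(c/\kappa)\rceil$ yields a polynomial $\varphi_k$ within $\eps$ of $\varphi$ on $[-1,1]^j$, with the same derivative at zero.
Choose $\kappa$, depending only on $\theta,m,\beta,\rho$, so small that $24^k\le24\eps^{-\theta}$.

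The polynomial $\det\varphi_k'$ has degree at most $jk$.
The area formula, B\'ezout's bound, and Lemma~\ref{lem:cube} give
\[
\vol_j\varphi_k([-1,1]^j)\ge k^{-j}\,12^{-jk}\,|\det\varphi'(0)|\ge24^{-jk}(\kappa w/j)^j|\tilde Y| .
\]
The same set is covered by $N(\eps)$ balls of radius $2\eps$, so its volume is at most $N(\eps)(10\eps/\sqrt j)^j$.
Hence $N(\eps)\ge(c\kappa w\,\eps^{3\theta-1})^jE_j$.
Since $3\theta<\eta$, this is at least $(2/\delta)^jE_j$ once $\eps$ is small, uniformly in $j$.
\end{proof}

\subsection*{Supplemental Entropy: Upper Bound}

We first make the dynamics linear in a new input.
For $0<w<\rho$, let $Z$ be the product of $m$ copies of the boundary of the $w$-neighborhood of $[-1,1]$ in $\C$.
Let $\mu$ be normalized product arclength on $Z$.
Cauchy's formula gives continuous kernels $\chi_u:Z\to\C$, depending continuously on $u\in U$ and not on $f$, such that
\begin{equation}\label{eq:cauchy}
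f_u=\int\chi_u(\zeta)f_\zeta\,d\mu,\qquad\int\chi_u\,d\mu=1,\qquad|\chi_u|\le M_0:=(2/w)^m,\qquad\chi_u(\bar\zeta)=\overline{\chi_u(\zeta)} .
\end{equation}
Divide $[0,1]$ into $b$ equal \emph{cells}.
For $v\in L^1([0,1]\times Z)$, let $a_i(v)$ be its $L^1$ norm over the $i$th cell, and set
\[
\|v\|_*=\Big(b\sum_{i=1}^ba_i(v)^2\Big)^{1/2}.
\]
Then $\|v\|_1\le\|v\|_*\le\min(\|v\|_2,\sqrt b\,\|v\|_1)$.

\begin{lemma}\label{lem:upper}
For $\theta\in(0,\frac14]$ and small $\delta$, with $L=\log(1/\delta)$,
\[
(1-\theta)\log N(6\delta^{1-2\theta})\le\log\SV(\delta)+\theta L .
\]
\end{lemma}

\begin{proof}
Take $w$ from Lemma~\ref{lem:transfer} and put $\delta_1=\delta^{1-\theta}$.
The integer $b$ will be large in terms of $\theta,m,\beta,\rho$, and $\delta$ will then be small in terms of $b$.
The constants $C_\theta$ below do \emph{not} depend on $b$.

\emph{Step 1: classes of controls.}
The closed convex hull of $\{\chi_u:u\in U\}$ is compact in the supremum norm.
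Partition it into finitely many sets of diameter at most $1/b$.
Put two controls in the same class if, on every cell, their time averages of $\chi_{u(t)}$ lie in the same set.
The number of classes is bounded in terms of $b,w,m$.
Fix a class and a member $\bar u$.

Let $\Pi$ average in time over each cell, and put $\mathcal T=I-\Pi+b^{-1}\Pi$.
Let $H(v)$ be the endpoint when the dynamics of $\bar u$ are perturbed by
\[
g_t=\int(\mathcal Tv)(t,\zeta)\,(f_\zeta-f_0)\,d\mu(\zeta).
\]
For $u$ in the class, put $p=\chi_{u(t)}-\chi_{\bar u(t)}$ and $v=p-\Pi p+b\Pi p$.
Then $\mathcal Tv=p$, so $H(v)=F(u)$ by~\eqref{eq:cauchy}.
Also $|v|\le4M_0+1\le5M_0$.

\emph{Step 2: a polynomial of low degree.}
For general $v$, the integral of $\|g_t\|$ over cell $i$ is at most $4\beta a_i(v)$.
The time integral of $\mathcal Tv$ over a complete cell is $1/b$ times that of $v$.
Hence $\|\bar g_t\|\le2\beta\|v\|_*/b+4\beta a_i(v)$ for $t$ in cell $i$, and
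\[
\Theta(g)\le C\big(\|v\|_*/\sqrt b+\|v\|_*^2/b\big).
\]
By Lemma~\ref{lem:perturb}, $H-H(0)$ is holomorphic and bounded by one on $\|v\|_*\le c\sqrt b$.
Take $b$ so large that $5M_0/(c\sqrt b)\le b^{-1/4}\le\frac12$.
Let $G$ be the Taylor polynomial of $H$ at zero of degree
\[
k=\lceil8L/\log b\rceil\le9L/\log b .
\]
Cauchy's estimates give $|H-G|\le b^{-k/4}\le\delta^2$ on $\|v\|_*\le5M_0$.
They also give
\begin{equation}\label{eq:derr}
|(H-G)'(v)\,y|\le\sqrt b\,\delta^2\le\delta\qquad(\|v\|_*\le1,\ \|y\|_1\le1).
\end{equation}

Suppose $\|v\|_*\le w/2$.
Then $\|\mathcal Tv\|_1\le w$, so the perturbation has the form allowed in Lemma~\ref{lem:transfer}.
Moreover,
\[
H'(v)\,y=\iint(\mathcal Ty)(t,\zeta)\sum_{i=1}^m\zeta_i\int_0^1\Phi(t)\,\partial_{u_i}f(x(t),s\zeta)\,ds\,d\mu\,dt ,
\]
where $s\zeta\in\overline{U_w}$, $|\zeta_i|\le2$, and $\|\mathcal Ty\|_1\le2\|y\|_1$.
By multilinearity, \eqref{eq:minor} holds with a larger $C_\theta$ for wedges of vectors $H'(v)y_l$ with $\|y_l\|_1\le1$.
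Expanding the wedge and using~\eqref{eq:derr} yields the same bound for $G$:
\begin{equation}\label{eq:Gminor}
\Big|\bigwedge_{l=1}^jG'(v)\,y_l\Big|\le\big(C_\theta\sqrt j\,\delta_1\big)^j\SV(\delta)\qquad(\|v\|_*\le w/2,\ \|y_l\|_1\le1).
\end{equation}

\emph{Step 3: finitely many variables.}
Suppose the class contains $M\ge2$ controls whose endpoints are pairwise more than $6\delta^{1-2\theta}$ apart.
Let $v_1,\dots,v_M$ be their functions from Step~1.
Partition $[0,1]\times Z$ into $d$ atoms of equal measure, using equal subintervals of the cells and equal arcs, symmetrically under conjugation.
Replace each $v_a$ by its averages over the atoms.
For a fine enough partition, the points $H(v_a)$ keep their strict separation, and still $|v_a|\le5M_0$.
We have no control on $d$, and none will be needed.

The symmetry $v_a(t,\bar\zeta)=\overline{v_a(t,\zeta)}$ is preserved.
It makes the perturbing field real, so $H(sv_a)$ is real for real $s$, and $G(v_a)\in\R^n$.
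These points are pairwise more than $4\delta^{1-2\theta}$ apart.

\emph{Step 4: Gaussian moments.}
Set
\[
q=\Big\lfloor\frac{2\log M}{\theta L}\Big\rfloor+1,\qquad\ell=qk .
\]
Identify the step functions with $\C^d$ through the $L^2$-normalized indicators of the atoms, each of which has $L^1$ norm $d^{-1/2}$.
Put $\hat G(z)=G(z/\sqrt\ell)$ and $V=\hat G'(\sqrt5\,\xi)$.
For $j\le q$, the wedge in~\eqref{eq:Gminor} is a polynomial in $v$ of degree at most $\ell$.
Cauchy--Binet and Lemma~\ref{lem:gauss} give
\begin{equation}\label{eq:moment}
\E\,e_j(VV^*)\le\frac{d^j}{j!}\,\frac{(C_\theta\,j\,\delta_1^2)^j}{(\ell d)^j}\ \SV(\delta)^2\ 2^b\Big(\frac{40e}{w^2}\Big)^{\ell}
\le2^b\,C_\theta^{\,\ell}\,\Big(\frac{\delta_1^2}{q}\Big)^j\SV(\delta)^2 .
\end{equation}
The last step uses $j^j\le e^jj!$ and $j\le q\le\ell$.

\emph{Step 5: projection.}
Let $\Gamma$ be a Gaussian projection to $\R^q$, independent of $\xi$.
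It shrinks a given vector by a factor $\delta^\theta/2$ or more with probability less than $\delta^{\theta q}\le M^{-2}$.
With probability greater than $\frac12$, the points $\Gamma G(v_a)$ are therefore pairwise more than $2\delta_1$ apart.

The $j\times j$ minors of $\Gamma$ in a fixed set of rows are orthogonal in $L^2$, each with second moment $j!/q^j$.
Hence
\[
\E_\Gamma\,e_j(\Gamma VV^*\Gamma^\top)=\binom qj\frac{j!}{q^j}\,e_j(VV^*)\le e_j(VV^*).
\]
Define $\tilde G:\C^d\times\C^q\to\C^q$ by $\tilde G(z,y)=\Gamma\hat G(z)+\delta_1y/\sqrt q$.
At $z=\sqrt5\,\xi$ we have $\tilde G'\tilde G'^*=(\delta_1^2/q)I+\Gamma VV^*\Gamma^\top$.
Expanding the determinant and using~\eqref{eq:moment},
\[
\E_\Gamma\E_\xi\det\tilde G'\tilde G'^*\le(q+1)\,2^b\,C_\theta^{\,\ell}\,(\delta_1^2/q)^q\,\SV(\delta)^2 .
\]
By Markov's inequality, we can fix a $\Gamma$ that separates the points and for which $\E_\xi\det\tilde G'\tilde G'^*$ is at most twice this bound.

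\emph{Step 6: volume.}
Put $R_0^2=25M_0^2\ell+q$.
The image under $\tilde G$ of the ball of radius $R_0$ contains the $M$ disjoint real balls of radius $\delta_1$ centered at the points $\Gamma G(v_a)$.
Their total volume is at least $M(\delta_1/\sqrt q)^q$.
Theorem~\ref{thm:volume} and $(12k)^{2q}\le C^\ell$ give
\[
\log M\le\log\SV(\delta)+b+C_\theta\ell,\qquad\text{where}\quad\ell\le\frac{18\log M}{\theta\log b}+\frac{9L}{\log b}.
\]
Now fix $b$ with $\log b\ge18C_\theta/\theta^2$.
Then $(1-\theta)\log M\le\log\SV(\delta)+b+\theta^2L/2$, which also holds if $M=1$.

A maximal separated subset of $\Reach_1$ gives a cover.
Summing over the classes adds a constant to the logarithm.
For small $\delta$, this constant plus $b$ is at most $\theta L/2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The lower bound is Lemma~\ref{lem:lower}.
For the upper bound, we may assume $N(\eps)>1$.
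Put $\delta=\eps^{1+\eta/2}$ and $L=\log(1/\delta)$, and take $\theta\le\eta/8$.
Then $6\delta^{1-2\theta}\le\eps$ for small $\eps$, so Lemma~\ref{lem:upper} bounds $N(\eps)$.
It remains to absorb its two losses.

Gramian eigenvalues are at most $C$, so $y=\lambda_j(u)/\delta^2\le C\eps^{-5/2}$.
For small $\eps$,
\[
(1+y)^{1+\eta/4}\le1+2y(1+y)^{\eta/4}\le1+y\,\eps^{-\eta}.
\]
Multiplying over $j$ gives $(1+\eta/4)\log\SV(\delta)\le\log\SV(\eps^{1+\eta})$.

Since $N(\eps)>1$, some $u$ has $|F(u)-F(0)|>\eps$.
Differentiating along the segment $su$, with $\|u\|_2^2\le m$, gives an $s\in[0,1]$ with $\lambda_1(su)\ge\eps^2/m$.
Hence $\log\SV(\eps^{1+\eta})\ge\eta\log(1/\eps)-\frac12\log m\ge\eta L/2$ for small $\eps$.
Altogether,
\[
\log N(\eps)\le\frac1{1-\theta}\Big(\frac1{1+\eta/4}+\frac{2\theta}\eta\Big)\log\SV(\eps^{1+\eta}).
\]
The coefficient is at most one when $\theta$ is small in terms of $\eta$.
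\end{proof}

\subsection*{Supplemental Planning Bounds}

\begin{lemma}\label{lem:packing}
For $r\le c$ and $t\le1$, a subset of $\Reach_t$ with pairwise distances greater than $r$ has at most $N(cr)$ points.
\end{lemma}

\begin{proof}
Continue each trajectory to time one with zero input.
If two endpoints were within $2cr$, Gr\"onwall's inequality in reverse time would put the two states within $r$ at time $t$.
Thus no ball of radius $cr$ contains two endpoints.
\end{proof}

\begin{lemma}\label{lem:grid}
For small $h$ and every $u\in\UU$, some control $\hat u$ that is constant on each of the $K$ steps and takes values in $U_h$ satisfies $\sup_t|x_{\hat u}(t)-x_u(t)|\le Ch$.
\end{lemma}

\begin{proof}
On each step, let $\hat u$ be the value of $u$ at an independent uniform time in that step.
Use~\eqref{eq:cauchy} with $w=\rho/2$.
The sequence $\int_0^{k\Delta t}(\chi_{\hat u(t)}-\chi_{u(t)})\,dt$ is a martingale in $L^2(\mu)$ with increments of norm at most $C\Delta t$.
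By Doob's inequality, its largest squared norm has mean at most $CK\Delta t^2=Ch^2$.
For some realization, $g_t=f_{\hat u(t)}-f_{u(t)}$ therefore satisfies $\sup_t\|\bar g_t\|\le Ch$.
Rounding $\hat u$ to $U_h$ preserves this bound.
Since $\|g_t\|\le2\beta$, we have $\Theta(g)\le Ch$, and Lemma~\ref{lem:perturb} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planning}]
(a) Choose a maximal set $y_1,\dots,y_M\in\Reach_1$ with pairwise distances greater than $4\eps$.
Theorem~\ref{thm:entropy} with $\eta/2$ gives $M\ge N(4\eps)\ge\frac12\SV(\eps^{1-\eta})$.
The rewards $D_a(x)=\max(0,2\eps-|x-y_a|)$ have disjoint supports, and an $\eps$-optimal control for $D_a$ must end in its support.

Fix the planner's random choices and run it on $D=0$.
Its queries and its returned endpoint meet at most $Q+1$ supports.
For every other $a$, the run on $D_a$ is identical and fails.
Averaging over $a$ and the random choices gives $2/3\le(Q+1)/M$.

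(b) Put $r_k=h(1+4C_1\Delta t)^k\le Ch$ for a constant $C_1$ chosen next.
We claim that every node at depth $k$ is within $r_k/4$ of the true state produced by its inputs.
If this holds at depth $k$, the node's representative is within $5r_k/4$ of that state.
The velocity used in the Euler step then differs from the true velocity throughout the step by at most $C(r_k+\Delta t)\le C_1r_k$.
The error at depth $k+1$ is at most $r_k/4+C_1r_k\Delta t=r_{k+1}/4$, which proves the claim.

The score of every leaf, including its terminal reward, is thus within $Ch$ of its true value.
By Lemma~\ref{lem:grid}, the best leaf is $Ch$-optimal.
Choose $h$ of order $\eps$ with $Ch\le\eps$.
The true states of the representatives at one depth are pairwise more than $h/2$ apart.
By Lemma~\ref{lem:packing} and Theorem~\ref{thm:entropy} with $\eta/2$, there are at most $N(ch)\le\SV(\eps^{1+\eta})$ of them.
The counts follow from $K|U_h|\le C\eps^{-m-2}$.

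(c) Fix $u\in\UU$, and take $\hat u$ from Lemma~\ref{lem:grid}.
Define frontier nodes with states $y_0=x_0,y_1,\dots,y_K$ as follows.
The child of $y_k$ under the $k$th input of $\hat u$ is either kept, or lies within $h^3$ of a kept node with at least its score.
Let $y_{k+1}$ be the state of that kept node.

One step increases small distances by a factor of at most $1+C\Delta t$.
Hence $|y_k-x_{\hat u}(k\Delta t)|\le CKh^3=Ch$.
The score of the last node plus $D(y_K)$ is at least
\[
\sum_{k<K}\Delta t\,R(k\Delta t,y_k)+D(y_K)\ge J(u)-Ch .
\]
The returned node does at least as well.
It lies on an exact trajectory, so its score plus terminal reward is within $C\Delta t$ of its true value.
It is therefore $\eps$-optimal for $h$ of order $\eps$.

By Lemma~\ref{lem:packing} and Theorem~\ref{thm:entropy} with $\eta/4$, each frontier has at most $N(ch^3)\le\SV(\eps^{3+\eta})$ nodes.
Multiplying by $K|U_h|$ gives the node count.
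Pruning needs only sorting and pairwise distance computations.
\end{proof}

\subsection*{Supplemental Analysis: Utilities}

\begin{lemma}\label{lem:cube}
If $p$ is a polynomial on $\R^j$ of degree at most $\ell$, where $\ell\ge j$, then $|p(0)|$ is at most $12^\ell$ times the average of $|p|$ over $[-1,1]^j$.
\end{lemma}

\begin{proof}
Expand $p$ in products of Legendre polynomials, which are bounded by one on the cube.
The coefficient of multi-index $\alpha$ has modulus at most $\prod_l(2\alpha_l+1)\le3^\ell$ times the average of $|p|$.
There are $\binom{\ell+j}{j}\le4^\ell$ multi-indices.
\end{proof}

\begin{lemma}\label{lem:gauss}
Consider step functions on $d$ atoms of measure $1/d$, with $d/b$ atoms in each cell, identified with $\C^d$ through $L^2$-normalized indicators.
Let $P$ be a polynomial of degree at most $\ell$, where $\ell\ge1$, on this space with values in a complex Euclidean space.
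If $|P(v)|\le1$ whenever $\|v\|_*\le r$, where $0<r\le1$, then
\[
\E\big|P\big(\sqrt{5/\ell}\ \xi\big)\big|^2\le2^b\,(10e/r^2)^\ell .
\]
\end{lemma}

\begin{proof}
Let $y_\iota$ be the integral of $v$ over atom $\iota$, so that $a_i(v)$ is the sum of $|y_\iota|$ over cell $i$.
Write $P=\sum_\alpha P_\alpha y^\alpha$.
For $v=\sqrt{5/\ell}\,\xi$, the $y_\iota$ are independent complex Gaussians of variance $5/(\ell d)$.
Hence
\[
\E|P|^2=\sum_\alpha|P_\alpha|^2\,\alpha!\,\Big(\frac5{\ell d}\Big)^{|\alpha|}.
\]
Group the multi-indices by their total degrees $l_1,\dots,l_b$ in the cells, and put $l=\sum_il_i\le\ell$.
For $\iota$ in cell $i$, take the radius $\alpha_\iota r/\sqrt{b\,l\,l_i}$, or zero if $\alpha_\iota=0$.
The polydisc with these radii lies in $\{\|v\|_*\le r\}$.
Cauchy's estimate and $\alpha_\iota^{\alpha_\iota}\ge\alpha_\iota!$ give
\[
|P_\alpha|^2\,\alpha!\le\Big(\frac{bl}{r^2}\Big)^l\,\frac{\prod_il_i^{l_i}}{\alpha!}.
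\]
By the multinomial theorem, the sum of $1/\alpha!$ over the group is $\prod_i(d/b)^{l_i}/l_i!$.
The group therefore contributes at most
\[
\Big(\frac{5l}{\ell r^2}\Big)^l\prod_i\frac{l_i^{l_i}}{l_i!}\le\Big(\frac{5e}{r^2}\Big)^\ell .
\]
There are $\binom{b+\ell}{\ell}\le2^{b+\ell}$ groups.
\end{proof}

\subsection*{Supplemental Table of Mathematical Symbols}

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$n,\ m$&State and input dimensions\\\hline
$\rho,\ \beta$&Radius of analyticity and bound on the dynamics\\\hline
$F,\ \Reach_t,\ N(\eps)$&Endpoint map, reachable set, and covering number of $\Reach_1$\\\hline
$W(u),\ \SV(\eps)$&Gramian along $u$ and spectral volume\\\hline
$E_j$&Supremum of $e_j(W(u))^{1/2}$ over controls\\\hline
$\theta,\ w$&Loss in the exponent and width of the complex neighborhood\\\hline
$Z,\ \chi_u$&Contour of complex inputs and its Cauchy kernel\\\hline
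$b,\ \|\cdot\|_*$&Number of time cells and the associated norm\\\hline
$d,\ q,\ k$&Number of variables, target dimension, and degree of a polynomial map\\\hline
$h,\ K,\ \Delta t$&Planner resolution, number of steps, and step length\\\hline
\end{tabular}
\end{center}

\end{document}
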